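# A short proof of the corrected convergence theorem for a unified algorithm for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jolaoso, Taiwo, Alakoya and Mewomo stated a strong convergence theorem for a single-projection method in Hilbert space. The method seeks a common solution of a Lipschitz pseudo-monotone variational inequality and a demicontractive fixed point problem. We show that the printed statement is false for two independent reasons, and we give a short, self-contained proof of the corrected one. We keep the other hypotheses and replace the condition on the relaxation parameters by the one that the original argument uses. Strong convergence to the asserted limit is then equivalent to a condition on weak cluster points. That condition holds if the operator is monotone or sequentially weakly continuous, and so always in finite dimensions. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

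**Keywords** Variational inequality · Pseudo-monotone operator · Demicontractive mapping · Hybrid steepest descent · Split equality problem

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. The variational inequality associated with $A:H\to H$ asks for
$$p\in C\quad\text{with}\quad \langle Ap,u-p\rangle\ge0\quad\forall\,u\in C. \tag{1.1}$$
Write $VI(C,A)$ for its solution set and $F(T)$ for the fixed point set of $T:H\to H$. We are concerned with approximating a point of $\mathrm{Sol}:=VI(C,A)\cap F(T)$.

The extragradient method of Korpelevich (1976) treats (1.1) with two projections per iteration:
$$y_k=P_C(x_k-\lambda Ax_k),\qquad x_{k+1}=P_C(x_k-\lambda Ay_k).$$
The projection and contraction methods of Solodov and Tseng (1996) and He (1997) replace the second projection by an explicit correction. Maingé (2008a) obtained strong convergence to a point of Sol, for monotone $A$ and demicontractive $T$, by combining extragradient steps with the hybrid steepest descent method of Yamada (2001). Jolaoso et al. (2020) combined a projection and contraction step, an Armijo search and the viscosity scheme of Tian (2010). Their Theorem 3.7 asserts strong convergence for every Lipschitz pseudo-monotone $A$.

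Their proof bounds the iterates by induction and derives a recursion of the type studied by Xu (2002). It then separates two cases, following Maingé (2008b). Shorter arguments are known for related methods. Tan and Qin (2020), for example, leave the case distinction to a lemma of Saejung and Yotkaew (2012).

The shortest argument we know, and the closest to ours, is that of Sulaver (2026, Lemmas 2.1 and 2.2) for a resolvent iteration. It avoids cases by keeping the residual, divided by the viscosity parameter, in the error term of the recursion. We use this device too; as we recall it, it already occurs in Yao et al. (2018). Both Tan and Qin and Sulaver first bound the whole sequence, and both must later transfer weak limits from $x_k$ to $x_{k+1}$.

The present note does the following.

- It removes those two steps. We expand one square, at the point from which the viscosity step is taken, and use only half of the gain from strong monotonicity for contraction. The other half bounds the iterates at the only indices where a bound is needed.
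- It identifies weak cluster points by taking a supremum over one fixed ball. This replaces the auxiliary sequences of tolerances and perturbation vectors in Vuong (2018), Jolaoso et al. (2020) and Tan and Qin (2020).
- It uses no contraction estimate for the steepest descent step. As a result, the upper bound on the parameter $\mu$ disappears.
- It shows that **Theorem 3.7 of Jolaoso et al. is false as printed**. The relaxation condition must be corrected (Example 5.1), and even then a hypothesis is missing in infinite dimensions (Example 5.2). The hypothesis we add is necessary for the conclusion. Thus, under the corrected relaxation condition, Theorem 3.5 covers every instance in which the original assertion is true.

Sections 2 and 3 contain the whole proof. Section 4 applies it to the split equality problem, and Section 5 gives the counterexamples.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection onto $C$ is characterized by
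$$y=P_Cx\iff y\in C\ \text{ and }\ \langle x-y,y-u\rangle\ge0\quad\forall\,u\in C. \tag{2.1}$$

**Definition 2.1** An operator $A:H\to H$ is

(a) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$, and *monotone* if this holds with $\eta=0$;

(b) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

A mapping $T:H\to H$ is *$\beta$-demicontractive*, where $0\le\beta<1$, if $\|Tx-p\|^2\le\|x-p\|^2+\beta\|x-Tx\|^2$ for all $x\in H$ and $p\in F(T)$. Equivalently,
$$2\langle x-Tx,x-p\rangle\ge(1-\beta)\|x-Tx\|^2. \tag{2.2}$$
We call $I-T$ *demiclosed at zero* if $u_j\rightharpoonup p$ and $u_j-Tu_j\to0$ imply $p\in F(T)$.

The following facts are classical; for (i), see Cottle and Yao (1992).

**Lemma 2.2** *Let $A$ be continuous and pseudo-monotone, let $T$ be demicontractive, and let $\mathrm{Sol}\ne\emptyset$.*

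(i) *A point $p\in C$ belongs to $VI(C,A)$ if and only if $\langle Au,u-p\rangle\ge0$ for all $u\in C$.*

(ii) *The set* Sol *is closed and convex.*

(iii) *If $G$ is $m$-strongly monotone and $\Lambda$-Lipschitz, exactly one $x^\dagger\in\mathrm{Sol}$ satisfies*
$$\langle Gx^\dagger,p-x^\dagger\rangle\ge0\quad\forall\,p\in\mathrm{Sol}, \tag{2.3}$$
*or equivalently $x^\dagger=P_{\mathrm{Sol}}(I-G)x^\dagger$.*

***Proof*** (i) Necessity is pseudo-monotonicity. For sufficiency, replace $u$ by $p+t(u-p)$, divide by $t$ and let $t\downarrow0$.

(ii) The set $F(T)$ consists of the points $p$ that satisfy (2.2) for every $x$, as the choice $x=p$ shows. These inequalities and those in (i) are continuous and affine in $p$.

(iii) By (2.1), for any $t>0$ the solutions of (2.3) are the fixed points of $P_{\mathrm{Sol}}(I-tG)$. For $t=m/\Lambda^2$ this map is a contraction, with constant $(1-m^2/\Lambda^2)^{1/2}$. □

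## 3 Main results

The following are the *standing assumptions*.

- $A:H\to H$ is pseudo-monotone and $L$-Lipschitz.
- $T:H\to H$ is $\beta$-demicontractive, $I-T$ is demiclosed at zero, and $\mathrm{Sol}\neq\emptyset$.
- $B:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, and $f:H\to H$ is $\rho$-Lipschitz.
- The numbers $\mu,\xi>0$ satisfy $m:=\mu\eta-\xi\rho>0$, and $\alpha_k,v_k\in(0,1)$.

Then $G:=\mu B-\xi f$ is $m$-strongly monotone and Lipschitz with constant $\Lambda:=\mu\kappa+\xi\rho$. Let $x^\dagger$ be the point given by (2.3).

---

**Algorithm 3.1** (Jolaoso et al. 2020)

*Step 0.* Fix $x_1\in H$, $\theta,\gamma\in(0,1)$ and $\sigma\in(0,2)$. Repeat Steps 1–3 for $k=1,2,\dots$

*Step 1.* Let $\lambda_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y_k=P_C(x_k-\lambda_kAx_k)$ satisfies
$$\lambda_k\|Ax_k-Ay_k\|\le\theta\|x_k-y_k\|. \tag{3.1}$$

*Step 2.* Put
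$$d_k=x_k-y_k-\lambda_k(Ax_k-Ay_k),\qquad w_k=x_k-\sigma\delta_kd_k,$$
where $\delta_k=\langle x_k-y_k,d_k\rangle/\|d_k\|^2$ if $d_k\ne0$, and $\delta_k=0$ otherwise.

*Step 3.* Put
$$z_k=(1-v_k)w_k+v_kTw_k,\qquad x_{k+1}=\alpha_k\xi f(x_k)+(I-\alpha_k\mu B)z_k.$$

---

Every trial step not exceeding $\theta/L$ satisfies (3.1). The search therefore terminates, and
$$\lambda_k\ge\underline\lambda:=\min\{1,\gamma\theta/L\}. \tag{3.2}$$
We consider three conditions, numbered to agree with Jolaoso et al. (2020).

(C1) $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

(C3′) $\liminf_k v_k(1-\beta-v_k)>0$.

(C4) If $y_k\rightharpoonup p$ and $Ay_k\to0$ along a subsequence, then $p\in VI(C,A)$.

***Remark 3.2*** The hypotheses differ from the original ones as follows.

(a) Jolaoso et al. require $\mu<2\eta/\kappa^2$ and $\xi\rho<\mu\eta-\mu^2\kappa^2/2$, which is stronger than $m>0$. Their condition (C2), $\liminf_k\lambda_k>0$, is automatic by (3.2).

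(b) Their condition (C3) is printed as $\liminf_k(v_k-\beta)v_k>0$. This appears to be a misprint, since their derivation of their formula (3.35) uses (C3′).

(c) They do not assume (C4). The proof of their Lemma 3.6 takes $\epsilon_j\to0$ and vectors $t_{k_j}$ with $\langle Ax_{k_j},t_{k_j}\rangle=1$, and treats $\epsilon_jt_{k_j}$ as tending to zero. This is unjustified when $Ax_{k_j}\to0$. Condition (C4) addresses that situation.

We measure the residual of an iteration by $r_k\ge0$, where
$$r_k^2:=\|x_k-y_k\|^2+\|x_k-w_k\|^2+\|w_k-Tw_k\|^2.$$
Since $x_k-\lambda_kAx_k-y_k=d_k-\lambda_kAy_k$, the characterization (2.1) gives
$$\lambda_k\langle Ay_k,y_k-u\rangle\le\langle d_k,y_k-u\rangle\quad\forall\,u\in C. \tag{3.3}$$
The first lemma is the usual descent estimate for methods of this kind.

**Lemma 3.3** *Under* (C3′) *there is $c>0$ such that, for all large $k$,*
$$\|z_k-x^\dagger\|^2\le\|x_k-x^\dagger\|^2-c\,r_k^2. \tag{3.4}$$

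***Proof*** By (3.1), $\|d_k-(x_k-y_k)\|\le\theta\|x_k-y_k\|$. Hence $\|d_k\|\ge(1-\theta)\|x_k-y_k\|$ and, on squaring, $2\langle d_k,x_k-y_k\rangle\ge\|d_k\|^2$. So $\delta_k\ge\frac12$ unless $d_k=0$, and in either event
$$\|x_k-w_k\|\ge\tfrac\sigma2(1-\theta)\|x_k-y_k\|.$$
For $u=x^\dagger$ the left side of (3.3) is nonnegative, by Lemma 2.2(i). Thus $\langle d_k,x_k-x^\dagger\rangle\ge\langle d_k,x_k-y_k\rangle=\delta_k\|d_k\|^2$, and expanding the square gives
$$\|w_k-x^\dagger\|^2\le\|x_k-x^\dagger\|^2-\tfrac{2-\sigma}{\sigma}\|x_k-w_k\|^2.$$
In the same way, (2.2) gives
$$\|z_k-x^\dagger\|^2\le\|w_k-x^\dagger\|^2-v_k(1-\beta-v_k)\|w_k-Tw_k\|^2.$$
These three displays and (C3′) imply (3.4). □

**Lemma 3.4** *Assume* (C4). *If $r_k\to0$ and $z_k\rightharpoonup p$ along a subsequence, then $p\in\mathrm{Sol}$.*

***Proof*** We work along the subsequence. From $r_k\to0$ we get $d_k\to0$, $w_k\rightharpoonup p$ and $y_k\rightharpoonup p$. So $p\in F(T)$ by demiclosedness, and $p\in C$ because $C$ is weakly closed.

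Suppose that $p\notin VI(C,A)$. Lemma 2.2(i) gives $u\in C$ with $\langle Au,p-u\rangle>0$. Since $A$ is continuous and the weakly convergent sequence $y_k$ is bounded, there is $\varepsilon>0$ such that, for all large $k$,
$$\langle A(u+e),y_k-u-e\rangle>0\quad\text{whenever }\|e\|\le\varepsilon.$$
Pseudo-monotonicity yields $\langle Ay_k,e\rangle\le\langle Ay_k,y_k-u\rangle$. Take the supremum over $e$ and use (3.3) and (3.2):
$$\varepsilon\|Ay_k\|\le\langle Ay_k,y_k-u\rangle\le\underline\lambda^{-1}\|d_k\|\,\|y_k-u\|\to0.$$
Now (C4) gives $p\in VI(C,A)$, a contradiction. □

**Theorem 3.5** *Let the standing assumptions,* (C1) *and* (C3′) *hold. Let $x^\dagger=P_{\mathrm{Sol}}(I-\mu B+\xi f)x^\dagger$ be the unique point of* Sol *with*
$$\langle(\mu B-\xi f)x^\dagger,x^\dagger-p\rangle\le0\quad\forall\,p\in\mathrm{Sol}.$$
*Then the sequence $\{x_k\}$ of Algorithm 3.1 converges strongly to $x^\dagger$ if and only if* (C4) *holds.*

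***Proof*** Put $s_k=\|x_k-x^\dagger\|$. If $s_k\to0$, then $r_k\to0$ by (3.4). Hence $y_k\to x^\dagger$, and (C4) holds.

Conversely, assume (C4). Consider only $k$ so large that (3.4) holds and $4\mu\eta\alpha_k\le1$. We have $x_{k+1}=z_k-\alpha_kh_k$, where
$$h_k=Gx^\dagger+\mu(Bz_k-Bx^\dagger)-\xi\big(f(x_k)-f(x^\dagger)\big).$$
Since $\|z_k-x^\dagger\|\le s_k$, it follows that $\|h_k\|\le\|Gx^\dagger\|+\Lambda s_k$ and
$$\langle h_k,z_k-x^\dagger\rangle\ge\langle Gx^\dagger,z_k-x^\dagger\rangle+\mu\eta\|z_k-x^\dagger\|^2-\xi\rho s_k^2.$$
Expand $s_{k+1}^2=\|z_k-x^\dagger-\alpha_kh_k\|^2$ and insert these bounds. The coefficient of $\|z_k-x^\dagger\|^2$ is $1-2\mu\eta\alpha_k\ge\frac12$, so (3.4) gives
$$s_{k+1}^2\le(1-m\alpha_k)s_k^2+\alpha_kb_k, \tag{3.5}$$
where
$$b_k:=\alpha_k\big(\|Gx^\dagger\|+\Lambda s_k\big)^2-2\langle Gx^\dagger,z_k-x^\dagger\rangle-ms_k^2-\frac{c\,r_k^2}{2\alpha_k}.$$

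Fix $\varepsilon>0$, and suppose that $b_k>m\varepsilon$ along a subsequence. Along it,
$$ms_k^2+\frac{c\,r_k^2}{2\alpha_k}\le\alpha_k\big(\|Gx^\dagger\|+\Lambda s_k\big)^2+2\|Gx^\dagger\|s_k.$$
As $\alpha_k\to0$, this inequality first shows that $s_k$ is bounded along the subsequence, and then that $r_k\to0$ along it. Pass to a further subsequence with $z_k\rightharpoonup p$. By Lemma 3.4, $p\in\mathrm{Sol}$. Along this last subsequence, (2.3) gives the contradiction
$$m\varepsilon\le\limsup b_k\le-2\langle Gx^\dagger,p-x^\dagger\rangle\le0.$$

Hence $b_k\le m\varepsilon$ for all large $k$, and (3.5) becomes
$$s_{k+1}^2-\varepsilon\le(1-m\alpha_k)(s_k^2-\varepsilon).$$
The factors $1-m\alpha_k$ lie in $(0,1)$, and their product is zero by (C1). Thus $\limsup_k s_k^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_k\to x^\dagger$. □

**Corollary 3.6** *Under the standing assumptions,* (C1) *and* (C3′), *each of the following implies $x_k\to x^\dagger$:*

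(a) *$A$ is monotone;*

(b) *$\|Ap\|\le\liminf_j\|Au_j\|$ whenever $u_j\in C$ and $u_j\rightharpoonup p$, as is the case if $A$ is sequentially weakly continuous on $C$ or if $\dim H<\infty$;*

(c) *$\liminf_k\|Ax_k\|>0$.*

***Proof*** Let $y_k\rightharpoonup p$ and $Ay_k\to0$ along a subsequence, so that $p\in C$. Under (a), every $u\in C$ satisfies
$$\langle Au,u-p\rangle=\lim\langle Au-Ay_k,u-y_k\rangle\ge0,$$
and Lemma 2.2(i) applies. Under (b), $Ap=0$. In both cases (C4) holds.

For (c), note that the convergence proof uses (C4) only in the last line of Lemma 3.4. There $Ay_k\to0$ and $x_k-y_k\to0$ along a subsequence. So $Ax_k\to0$ along it, and (c) supplies the contradiction instead. □

## 4 Application to the split equality problem

Let $H_1,H_2,H_3$ be real Hilbert spaces. For $i=1,2$, let $C_i\subset H_i$ be nonempty, closed and convex, and let $K_i:H_i\to H_3$ be bounded and linear. The split equality problem (Moudafi 2014) asks for $(u_1,u_2)\in C_1\times C_2$ with $K_1u_1=K_2u_2$. As in Jolaoso et al. (2020), put
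$$H=H_1\times H_2,\qquad C=C_1\times C_2,\qquad K(u_1,u_2)=K_1u_1-K_2u_2.$$

**Corollary 4.1** *Let $T,B,f$ and the parameters be as in the standing assumptions, and let* (C1) *and* (C3′) *hold. Suppose that $\Gamma:=\{u\in C\cap F(T):Ku=0\}$ is nonempty. Then Algorithm 3.1 with $A=K^*K$ converges strongly to a point of $\Gamma$.*

***Proof*** The operator $A$ is monotone and Lipschitz, and $\Gamma\subset\mathrm{Sol}$. If $p\in\mathrm{Sol}$ and $u\in\Gamma$, then $0\le\langle Ap,u-p\rangle=-\|Kp\|^2$. So $\mathrm{Sol}=\Gamma$, and Corollary 3.6(a) applies. □

Unlike Theorem 4.9 of Jolaoso et al., this statement assumes no bound on $\lambda_k$ in terms of $\|K_1\|$ and $\|K_2\|$.

## 5 Examples

Both examples satisfy every printed hypothesis of Theorem 3.7 of Jolaoso et al. (2020). In both, $B=I$, $f$ is constant, $\mu=\xi=\eta=\kappa=\sigma=1$, $\rho=\frac14$ and $\theta=\gamma=\frac12$.

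***Example 5.1*** (The printed condition (C3) does not suffice.) Let $H=C=\mathbb R$, $A=0$, $f=0$ and $T=-3I$. Then $T$ is $\frac12$-demicontractive and $\mathrm{Sol}=\{0\}$. The choice $v_k=\frac34$ satisfies the printed (C3) and gives $z_k=-2x_k$. With $\alpha_k=1/(k+1)$ and $x_1=1$ we obtain $x_k=(-2)^{k-1}/k$, which is unbounded.

***Example 5.2*** (Condition (C4) cannot be omitted, even under (C3′).) The mechanism is a planar rotation of vanishing strength, opposed by a map whose fixed points form a line. Sulaver (2026, Example 5.2) uses this mechanism with a vanishing resolvent parameter. Here the step size stays equal to $1$, and the rotation is weakened by a weakly null component of the iterate.

*The operator $A$.* Let $H=C=\mathbb C\times\ell_2$, regarded as a real Hilbert space, and let $D=\{\zeta\in\mathbb C:|\zeta|\le4\}$. Define
$$g(\omega)=\min\big\{1,\ \|\omega\|_\infty+\big|1-\|\omega\|\big|\big\},\qquad A(\zeta,\omega)=\big(-i\,g(\omega)P_D\zeta,\ 0\big).$$
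Both $g$ and $P_D$ are bounded and Lipschitz, so $A$ is Lipschitz. Since $g>0$ everywhere, $A$ is a positive scalar function times the monotone operator $(\zeta,\omega)\mapsto(-i\zeta,0)$. Hence $A$ is pseudo-monotone, and $VI(C,A)=\{0\}\times\ell_2$.

*The orbit.* For convenience, number the iterations from $k=5$. Write $t=1/(k+1)\le\frac16$ and $g_k=k^{-1/2}$. Let $\omega_k=g_k(1,\dots,1,0,0,\dots)$, with $k$ nonzero entries. Then
$$\|\omega_k\|=1,\qquad g(\omega_k)=g_k,\qquad\langle\omega_k,\omega_{k+1}\rangle=\sqrt{1-t},\qquad\omega_k\rightharpoonup0.$$
Take $f\equiv(6,0)$, $v_k=\frac12$ and $\alpha_k=1/(k+2)$. We shall check that, for a suitable $T$, the algorithm produces
$$\begin{aligned}
x_k&=\big(2+2ig_k,\ \omega_k\big),\\
w_k&=\big(2-4t+4it\sqrt k,\ \omega_k\big),\\
z_k&=\big(2-4t+2i(1+t)\sqrt t,\ (1+t)\omega_{k+1}\big).
\end{aligned}$$

*The mapping $T$.* Let $E=\mathbb R\times\{0\}$. The points $w_k$ are distinct and lie outside $E$, and $z_k\ne w_k$. Set $Tw_k=2z_k-w_k$, and set $T=P_E$ at all other points. Then $F(T)=E$, so $\mathrm{Sol}=\{0\}$.

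For $p\in E$ we have $w_k-z_k\perp E$. Using $\sqrt{1-t}\ge1-t$, we find
$$\begin{aligned}
\|w_k-p\|^2-\|Tw_k-p\|^2&=4\langle w_k-z_k,z_k-p\rangle\\
&=4(1+t)\big[(1+8t)\sqrt{1-t}-(1+t)(1+4t)\big]\\
&\ge8t(1+t)(1-6t)\ \ge\ 0.
\end{aligned}$$
Thus $T$ is $0$-demicontractive, and both (C3) and (C3′) hold.

To verify demiclosedness, let $u_j\rightharpoonup p$ and $u_j-Tu_j\to0$. If $u_j\notin\{w_k\}$ for infinitely many $j$, then $u_j-P_Eu_j\to0$ along those $j$, so $p\in E$. Otherwise $u_j=w_{k_j}$ for all large $j$. Since no $w_k$ is fixed by $T$, we have $k_j\to\infty$, and so $p=(2,0)\in E$.

*The iteration.* Start from $x_k=(\zeta,\omega_k)$ with $\zeta=2(1+ig_k)$. The trial step $1$ gives $y_k=((1+ig_k)\zeta,\omega_k)$. The first coordinates of $x_k$ and $y_k$ lie in $D$, so
$$\|Ax_k-Ay_k\|=g_k\|x_k-y_k\|\le\theta\|x_k-y_k\|.$$
Therefore $\lambda_k=1$, $d_k=Ay_k$ and $\delta_k=1/(1+g_k^2)$. Step 2 returns
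$$x_k-\delta_kd_k=\Big(\frac{2(1+ig_k)^2}{1+g_k^2},\ \omega_k\Big)=w_k.$$
Step 3 returns $\frac12(w_k+Tw_k)=z_k$ and then, since $\alpha_k=t/(1+t)$,
$$\frac{t\,(6,0)+z_k}{1+t}=\big(2+2i\sqrt t,\ \omega_{k+1}\big)=x_{k+1}.$$

So the displayed sequence is an orbit of Algorithm 3.1. It converges weakly to $(2,0)\notin\mathrm{Sol}$, and it has no strongly convergent subsequence.
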